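# One Extra Proxy Dimension Identifies Causal Effects Under an Unknown Error Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single proxy $W=b(U)+E$ of a $k$-dimensional unobserved confounder $U$ identifies causal effects if the error mechanism is known. We show that one extra proxy dimension can replace this knowledge. Neither the link $b$ nor the distribution of $E$ is known, and the components of $E$ may be arbitrarily dependent. We consider models with a curved analytic link that satisfy smoothness and tail conditions. For every such link into $\mathbb R^d$ with $d\ge k+1$, the causal function is identifiable for generic treatment and outcome mechanisms, even if treatment and outcome are binary. Generic identifiability fails for $d=k$. We also give an explicit rank condition. For a scalar confounder and analytic mechanisms, it asks that the conditional probabilities of treatment and outcome span three dimensions as functions of the confounder, and two dimensions do not suffice.

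## 1 Introduction

Adjusting for a noisy measurement of a confounder generally leaves bias. Pearl (2010) and Kuroki and Pearl (2014) remove this bias in discrete and linear Gaussian models when the distribution of the measurement given the confounder is known. Vollmer, Pfister and Weichwald (2026) treat proxies $W=b(U)+E$ with $U\in\mathbb R^k$, $W\in\mathbb R^d$ and $d\ge k$, again with a known error mechanism. This knowledge is hard to obtain for a variable that is never observed. They also propose an estimator that learns the noise parameters, and leave its justification open.

We ask how many proxy dimensions are needed when both $b$ and the distribution of $E$ are unknown. Under regularity conditions, the answer is $k+1$. First, we prove that for every curved link, generic treatment and outcome mechanisms give an identifiable causal function (Theorem 9). This includes a binary treatment and a binary outcome, whatever the dimension of the confounder. Second, we give a rank condition that can be checked in a given model (Theorem 7 and Corollary 8). Third, we show that identifiability can fail without the extra dimension, without curvature, or without the rank condition (Proposition 10).

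Earlier work avoids a known error mechanism in two main ways. One uses several proxies that are conditionally independent given the confounder (Hu and Schennach, 2008; Miao et al., 2018; Deaner, 2023). The other keeps a single proxy and restricts the outcome. The confounder may be a potential outcome (Park et al., 2024), the outcome may be deterministic (Xu and Gretton, 2025), or the model may be linear and non-Gaussian (Kivva et al., 2023). Schennach and Hu (2013) treat a scalar mismeasured regressor with additive outcome noise. We assume neither independence within the proxy nor a functional form for the outcome.

The closest result on deconvolution is that of Gassiat et al. (2022), which Capitao-Miniconi et al. (2023) apply to low-dimensional supports. It identifies a signal from noise with two independent blocks. With treatment and outcome as the second block, it applies to our model even for $d=k$. However, the signal in every competing model must have tails lighter than Gaussian and satisfy a condition on the complex zeros of its characteristic function. We allow Gaussian and exponential tails, and impose our dependence condition only on the true model.

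Our proof starts from the cross-relation of blind channel identification (Xu et al., 1995), which eliminates $E$. At high frequencies, the characteristic function of $b(U)$ is governed by the points of the surface $b(\mathbb R^k)$ at which the frequency is a normal vector. We expand ratios of such functions, in analogy with the expansions of posterior means of Lindley (1980) and Tierney and Kadane (1986). The first term gives the distribution of treatment and outcome at one of these points. The second gives equations for the curvature of the surface and the score of the confounder.

Section 2 defines the model and Section 3 states the results. Section 4 draws a consequence for estimation and Section 5 concludes. Proofs are in the appendices.

**Notation.** We write $\hat\mu(\xi)=\int e^{i\xi\cdot v}\mu(dv)$ for a finite signed measure $\mu$, and $Db$ for the Jacobian of $b$. Smooth means infinitely differentiable. A smooth function is *moderate* if each of its derivatives grows at most polynomially. It is *Schwartz* if it and all its derivatives decay faster than every power. A critical point is *nondegenerate* if the Hessian there is invertible. Balls are open and nonempty.

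## 2 Proximal-Confounded Structural Causal Model

We use the additive model of Vollmer et al. (2026).

**Definition 1 (model and causal function).** A model $M$ consists of assignments
$$U\leftarrow N_U,\qquad W\leftarrow b(U)+E,\qquad X\leftarrow f_X(U,N_X),\qquad Y\leftarrow f_Y(U,X,N_Y),$$
with mutually independent $N_U,E,N_X,N_Y$, where $U\in\mathbb R^k$ and $W\in\mathbb R^d$. The vector $(U,X,Y)$ has a density with respect to a product measure, and this density is positive exactly on a product set. The causal function is
$$\theta^M(x)=\int \mathbb E[Y\mid U=u,X=x]\,P_U(du),$$
which we assume to be finite. For binary $X$, the average causal effect (ACE) is $\theta^M(1)-\theta^M(0)$.

We know $k$ and the distribution of $(W,X,Y)$. Put $Z=(X,Y)$. Throughout, $h$ ranges over bounded measurable real functions of $Z$, and
$$\pi_h(u)=\mathbb E[h(Z)\mid U=u].$$
We call $\xi\in\mathbb R^d$ *tame* for $b$ if there are $C,N>0$ such that $|Db(u)^T\xi'|\ge|u|^{-N}$ for all $|u|\ge C$ and all $\xi'$ near $\xi$.

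**Assumption 2 (regularity).**

1. (link) The map $b:\mathbb R^k\to\mathbb R^d$ is real analytic, moderate, injective and proper, and $Db$ has rank $k$ everywhere.
2. (behaviour at infinity) The tame vectors are dense in $\mathbb R^d$.
3. (smoothness) The confounder has a positive Schwartz density $p$, and each $\pi_h$ is moderate.
4. (noise) The characteristic function of $E$ is nonzero on a dense set.

Conditions 1 and 2 hold for $b(u)=(u,g(u))$ if $g$ is a polynomial or a feedforward network with tanh, logistic or softplus activations (Appendix A). Condition 3 is nonparametric and allows Gaussian confounders. Condition 4 is weaker than the Fourier condition of Vollmer et al. (2026). The noise needs neither a density nor moments.

**Definition 3 (curved link).** Let $\Gamma(b)$ be the open set of all $\xi\in\mathbb R^d$ for which $u\mapsto\xi\cdot b(u)$ has a nondegenerate critical point. The link is *curved* if $\Gamma(b)\ne\emptyset$. We denote by $\mathcal M$ the class of models that satisfy Assumption 2 and have a curved link. For $\xi\in\mathbb R^d$, we denote by $\mathcal M_\xi$ the subclass with $\xi\in\Gamma(b)$.

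Curvature requires $d\ge k+1$. For real-valued $g$, the link $(u,g(u))$ is curved as soon as the Hessian of $g$ is invertible at one point. For $k=1$, a link is curved unless its image is a line. If $\xi$ is a coordinate vector, then $\mathcal M_\xi$ expresses the knowledge that this coordinate of the link has a nondegenerate minimum, maximum or saddle somewhere.

## 3 Identifiability of the Causal Function

**Definition 4 (identifiability).** Two models are *observationally equivalent* if they induce the same distribution of $(W,X,Y)$. The causal function of $M_0$ is *identifiable in a class* if every observationally equivalent model in that class has the same causal function almost everywhere.

Observationally equivalent models may thus have different links and different noise distributions.

We first state a technical condition that implies identifiability, and then give sufficient conditions for it. A *branch* is a smooth family $u(\xi)$ of nondegenerate critical points of $\xi\cdot b$, with $\xi$ in a ball $O\subset\mathbb R^d$. Put
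$$v(\xi)=b(u(\xi)),\qquad S(\xi)=\xi\cdot v(\xi),\qquad \Pi_h(\xi)=\pi_h(u(\xi)).$$
Let $Q$ be the Hessian of $\xi\cdot b$ at $u(\xi)$. Differentiating $Db(u(\xi))^T\xi=0$ gives
$$\nabla S=v,\qquad \nabla^2S=-Db\,Q^{-1}Db^T. \tag{1}$$
A $k\times d$ matrix $P$ is *admissible* if $P\,Db$ is invertible along the branch. We then write
$$\partial F=P\nabla F,\qquad \partial^2F=P\,\nabla^2F\,P^T,\qquad \ell(\xi)=\log\frac{p(u(\xi))}{|\det P\,Db(u(\xi))|}.$$
By (1), $\partial^2S$ is invertible. For smooth real functions $T,m$ on $O$ with $\partial^2T$ invertible, define
$$\mathcal D_{T,m}\Pi=\tfrac12\operatorname{tr}\big((\partial^2T)^{-1}\partial^2\Pi\big)+(\partial m)^T(\partial^2T)^{-1}\partial\Pi .$$

**Definition 5 (rigid model).** A model in $\mathcal M$ is *rigid* if, for every branch, every admissible rational $P$ and all $T,m$ as above,
$$\mathcal D_{T,m}\Pi_h=\mathcal D_{S,\ell}\Pi_h\ \text{ on $O$ for all }h\quad\Longrightarrow\quad \partial^2T=\partial^2S\ \text{ and }\ \partial m=\partial\ell\ \text{ on }O. \tag{2}$$

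The left side of (2) is a system with one equation for each $h$ and only two unknown functions. These describe the shape of the surface and the density on it.

**Theorem 6 (identifiability of the causal function).** *Let $M_0\in\mathcal M$ be rigid, with link $b$. Let $\tilde M\in\mathcal M$ be observationally equivalent to $M_0$, with link $\tilde b$. Suppose that $k=1$ or $\Gamma(b)\cap\Gamma(\tilde b)\neq\emptyset$. Then, for some $\kappa\in\mathbb R^d$,*
$$(\tilde b(\tilde U),\tilde X,\tilde Y)\overset{d}{=}(b(U)+\kappa,X,Y),$$
*and $\theta^{\tilde M}=\theta^{M_0}$ almost everywhere. In particular, $\theta^{M_0}$ is identifiable*

1. *in $\mathcal M$, if $k=1$ or $\Gamma(b)$ is dense;*
2. *in every class $\mathcal M_\xi$ that contains $M_0$.*

The proof is in Appendix B. The competing model need not be rigid. The set $\Gamma(b)$ is dense, for example, if $b(u)=(u,g(u))$ with real-valued $g$ and $g(u)/|u|\to\infty$. For generic mechanisms, Theorem 9 removes the condition on $\Gamma(b)$ altogether.

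### 3.1 A Rank Condition

**Theorem 7 (a rank condition for rigidity).** *Let $M_0\in\mathcal M$. Suppose that for all $u$ in a dense subset of $\mathbb R^k$, the only symmetric matrix $A$ and vector $B$ with*
$$\operatorname{tr}\big(A\nabla^2\pi_h(u)\big)+B\cdot\nabla\pi_h(u)=0\quad\text{for all }h \tag{3}$$
*are $A=0$ and $B=0$. Then $M_0$ is rigid.*

The proof is in Appendix C. The condition says that the first and second derivatives in $u$ of the conditional distribution of $(X,Y)$ are linearly independent. Unlike completeness, it involves only finitely many linear conditions at each point. It holds in each of the following cases, as one sees by comparing the quadratic and then the linear terms in the Gaussian residual.

- The treatment satisfies $X\mid U\sim\mathcal N(a(U),I)$, and $Da$ is injective on a dense set.
- The outcome satisfies $Y\mid U,X\sim\mathcal N(m(U,X),1)$, and for a dense set of $u$ the functions $x\mapsto\partial_{u_i}m(u,x)\,\partial_{u_j}m(u,x)$, $i\le j$, are linearly independent. Here $X$ and $Y$ can be scalar for any $k$.

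**Corollary 8 (scalar confounders).** *Let $k=1$, $d\ge2$ and $M_0\in\mathcal M$. If there are $h_1,h_2$ such that $1,\pi_{h_1},\pi_{h_2}$ are analytic and linearly independent, then $\theta^{M_0}$ is identifiable in $\mathcal M$.*

For example, let $X$ and $Y$ follow logistic regressions on $U$ and on $(U,X)$, with nonzero coefficients of $U$. Then the corollary applies with $h_1=X$ and $h_2=XY$.

### 3.2 Generic Treatments and Outcomes

A binary treatment and a binary outcome provide only three nonconstant functions $\pi_h$, up to linear combinations and constants. The rank condition then fails for $k\ge2$. Nevertheless, three equations overdetermine the two unknown functions in (2).

Let $M_0\in\mathcal M$. Let $C_0,\dots,C_3$ partition the range of $Z$, with $\pi_{1_{C_j}}>0$ everywhere. For binary $X$ and $Y$, these are the four possible values. Let $\mathcal A$ be the Fréchet space of smooth functions $a=(a_1,a_2,a_3):\mathbb R^k\to\mathbb R^3$ that are bounded together with each derivative, and put $a_0=0$. Define $M_a\in\mathcal M$ by keeping $b$, $p$ and the distribution of $E$, and setting
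$$P^{M_a}(dz\mid u)\ \propto\ \sum_{j=0}^3e^{a_j(u)}1_{C_j}(z)\,P^{M_0}(dz\mid u).$$

**Theorem 9 (one extra dimension suffices).** *Let $k\geq 1$ and $d\ge k+1$.*

1. *For every such $M_0$, the set of $a$ for which $\theta^{M_a}$ is identifiable in $\mathcal M$ contains a countable intersection of open dense subsets of $\mathcal A$. This intersection does not depend on the distribution of $E$.*
2. *Fix the link, confounder density and noise of a model in $\mathcal M$. Let $X$ and $Y$ be binary, and let the three log-odds of $(X,Y)$ given $U$ be polynomials of degree at most $5k+1$. For Lebesgue-almost all coefficients, the model is rigid, so that Theorem 6 applies.*

The proof is in Appendix D.

### 3.3 When the Causal Function is Not Identifiable

**Proposition 10 (counterexamples).** *In each case below, there are two observationally equivalent models with binary $X,Y$ and different ACEs.*

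1. *The dimensions $d\ge k$ are arbitrary, both links are linear and Assumption 2 holds. The failure persists for all $a$ in a neighbourhood of zero in $\mathcal A$.*
2. *Both links equal $(u,\sin u)$, and Assumption 2 holds except for condition 2.*
3. *Both models belong to $\mathcal M$ with $k=1$ and $d=2$, and their functions $\pi_h$ are analytic and span a space of dimension two.*

The proof is in Appendix E. Part 1 shows that generic identifiability fails for $d=k$. In that case a nonlinear link is a diffeomorphism of $\mathbb R^k$ and only reparametrises the confounder. Part 3 shows that the number three in Corollary 8 is optimal.

## 4 Estimation of the Causal Function

The estimator SPICE-Net-Approx of Vollmer et al. (2026) learns noise parameters together with a latent signal of the same dimension as the proxy. Such a signal can absorb part of the noise. Proposition 10(1) is consistent with the errors that they report for linear links and Gaussian noise.

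Our results suggest fitting a generative model with a $k$-dimensional latent layer, a curved link and a freely learnt additive noise. Write $D=(W,X,Y)$. For a candidate model $M$, let $D_M,D_M'$ be independent draws of these variables from $M$, independent of $D$.

**Corollary 11 (population guarantee).** *Suppose that $\theta^{M_0}$ is identifiable in $\mathcal M$ or in $\mathcal M_\xi$. Let $\mathcal G$ be a subset of that class containing $M_0$, with $\mathbb E|D_M|<\infty$ for all $M\in\mathcal G$. Then every minimiser over $\mathcal G$ of*
$$\mathbb E|D-D_M|-\tfrac12\mathbb E|D_M-D_M'|$$
*has causal function $\theta^{M_0}$.*

Indeed, the energy score is strictly proper for distributions with a first moment (Gneiting and Raftery, 2007). Every minimiser is therefore observationally equivalent to $M_0$.

## 5 Discussion

A known error mechanism separates signal from noise by assumption. We have shown that a curved signal in one extra dimension, together with its dependence on treatment and outcome, can achieve the same separation.

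**Extensions.** Observed covariates can be included in $Z$, provided that $E$ is independent of $(U,Z)$. This makes the rank condition easier to satisfy. Analyticity of the link is needed only for the passage from local to global conclusions. It can be dropped from Theorem 6 if the class is restricted to links $(u,g(u))$ for which $\nabla g$ is a diffeomorphism of $\mathbb R^k$ (see the end of Appendix B).

**Limitations.** We assume that $k$ is known, that the noise is additive and independent, and that competing links are curved. For $k\ge2$, we do not know whether the rank condition alone gives identifiability in all of $\mathcal M$, without the condition on $\Gamma(b)$. The results concern the population distribution and give no rate of convergence. Since the proof uses high frequencies, estimation may be slow when the noise is smooth.

## Appendix A. High-Frequency Expansions

Let $b$ satisfy conditions 1 and 2 of Assumption 2. Its image $\mathcal V$ is a closed, connected, analytic submanifold of $\mathbb R^d$ of dimension $k$. We also refer to $v(\xi)$ as a branch. By (1), a branch is a submersion into $\mathcal V$, so its image is open in $\mathcal V$. We call $\xi$ *good* if it is tame and the critical points of $\xi\cdot b$ are nondegenerate with distinct critical values.

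**Lemma 12.**

1. *The good vectors form an open dense set. Over a small ball around a good vector, the critical points form finitely many branches $v_1,\dots,v_J$, possibly none, with $S_1>\dots>S_J$.*
2. *If the images of two such links share a nonempty relatively open set, they coincide.*
3. *If $b$ is curved, every nonempty open subset of $\mathcal V$ contains the image of a branch, and no nonzero translation maps such a subset into $\mathcal V$.*

*Proof.* (1) The normal bundle $\mathcal N=\{(u,\xi):Db(u)^T\xi=0\}$ is a connected analytic manifold of dimension $d$. Its projection to $\xi$ is a local diffeomorphism exactly where $Q$ is invertible. By Sard's theorem, almost every $\xi$ has only nondegenerate critical points. Near a tame vector, all critical points lie in one compact set. The implicit function theorem then gives finitely many branches near each tame vector with only nondegenerate critical points. For $i\ne j$ we have $\nabla(S_i-S_j)=v_i-v_j\ne0$, so the critical values are distinct on an open dense set.

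(2) The set of points near which the two manifolds coincide is open in both. A limit point of this set belongs to both manifolds, and the tangent spaces there agree. Near it, both manifolds are analytic graphs over a ball in this tangent space. The graphs agree on an open set, and hence on the ball. The set is thus also closed, and connectedness gives the claim.

(3) The analytic function $\det Q$ is not identically zero on $\mathcal N$, so it is nonzero on a dense set. This proves the first claim. If a translation by $\kappa\ne0$ contradicted the second, then $\mathcal V+\kappa=\mathcal V$ by part 2. Each $\xi\in\Gamma(b)$ would have infinitely many critical points, contradicting part 1. ∎

We use the stationary phase theorem (Hörmander, 1990, Theorem 7.7.5) in the following form. Fix $\xi$ and a nondegenerate critical point $v(\xi)$. Let $\rho$ be a signed measure with a smooth density on $\mathcal V$, supported in a small neighbourhood of $v(\xi)$. Then, as $\lambda\to\infty$,
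$$\hat\rho(\lambda\xi)=C\lambda^{-k/2}e^{i\lambda S(\xi)}\big(\alpha_0(\rho)+\lambda^{-1}\alpha_1(\rho)+O(\lambda^{-2})\big). \tag{4}$$
Here $C\neq0$ does not depend on $\rho$. The coefficient $\alpha_0(\rho)$ is the surface density of $\rho$ at $v(\xi)$, and $\alpha_1(\rho)$ is linear in the germ of $\rho$ at $v(\xi)$.

Define
$$\mu_h(B)=\mathbb E\big[h(Z)1\{b(U)\in B\}\big],$$
and write $\mu$ for the measure with $h\equiv1$.

**Lemma 13.**

1. *Let $\xi$ be good, and let $\chi_j$ be smooth cutoffs with small disjoint supports that equal one near $v_j(\xi)$. Then $\hat\mu_h(\lambda\xi)-\sum_j\widehat{\chi_j\mu_h}(\lambda\xi)$ decays faster than every power of $\lambda$.*
2. *Let $\rho$ be as in (4) with $\alpha_0(\rho)\ne0$, let $\pi$ be smooth on $\mathcal V$, and let $P$ be admissible. Let $q$ be the density of $\rho$ in the local coordinate $x=Pv$. Near $\xi$, put $\Pi=\pi\circ v$ and $m=\log|q(Pv)|$. Then*
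$$\frac{\widehat{\pi\rho}(\lambda\xi)}{\hat\rho(\lambda\xi)}=\Pi(\xi)+\frac1{i\lambda}\mathcal D_{S,m}\Pi(\xi)+O(\lambda^{-2}). \tag{5}$$

*Proof.* (1) The difference equals $\int e^{i\lambda\xi\cdot b}f\,du$, where $f$ is Schwartz and vanishes near the critical points. On the support of $f$, the gradient of $\xi\cdot b$ is bounded below in norm by a constant times a negative power of $1+|u|$. Since $b$ is moderate, each integration by parts along this gradient gains a factor $\lambda^{-1}$ and leaves a Schwartz amplitude.

(2) Let $\Phi(x)$ be the function $v\mapsto\xi\cdot v$ in the coordinate $x$, and let $x_0$ be its critical point. The point $x$ is critical for $\xi+P^Ty$ exactly when $y=-\nabla\Phi(x)$. Thus $y$ is a local coordinate with $x=Pv(\xi+P^Ty)$. At $y=0$, its Jacobian is $\partial x/\partial y=K:=\partial^2S(\xi)$.

For smooth $\varphi$, integration by parts and the leading term of (4) give
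$$\frac{\int e^{i\lambda\Phi}y_j\varphi q\,dx}{\int e^{i\lambda\Phi}q\,dx}
=\frac1{i\lambda}\frac{\int e^{i\lambda\Phi}\partial_{x_j}(\varphi q)\,dx}{\int e^{i\lambda\Phi}q\,dx}
=\frac1{i\lambda}\big(\partial_{x_j}\varphi+\varphi\,\partial_{x_j}\log|q|\big)(x_0)+O(\lambda^{-2}).$$
Write $\pi=\Pi(\xi)+\sum_jy_j\varphi_j$ with $\varphi_j(y)=\int_0^1(\partial\Pi)_j(\xi+tP^Ty)\,dt$. At $y=0$, the vector $(\varphi_j)_j$ equals $\partial\Pi$ and has Jacobian $\frac12\partial^2\Pi$ in $y$. Summing over $j$ and using $\nabla_x=K^{-1}\nabla_y$ yields (5). ∎

**Examples of links.** Let $b(u)=(u,g(u))$ with $g$ as after Assumption 2. Condition 1 is immediate. The map $b$ is definable in the real exponential field, which is o-minimal (Wilkie, 1996). The frontier of a nonempty definable set has smaller dimension than the set (van den Dries, 1998, Chapter 4).

Apply this to $\mathcal N$, after compactifying $\mathbb R^k$ by one point. The limits of normal vectors as $|u|\to\infty$ then form a closed set of dimension less than $d$. A vector outside this set has a neighbourhood that stays a positive distance from the normal spaces for large $|u|$. Since the singular values of $Db$ are at least one, the vector is tame.

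## Appendix B. Rigidity Implies Identifiability

Let $M_0$ and $\tilde M$ be observationally equivalent. With $\phi_E$ the characteristic function of $E$, independence gives
$$\hat\mu_h(\xi)\,\phi_E(\xi)=\mathbb E[h(Z)e^{i\xi\cdot W}]=\hat{\tilde\mu}_h(\xi)\,\phi_{\tilde E}(\xi).$$
Hence $(\hat\mu_h\hat{\tilde\mu}-\hat\mu\hat{\tilde\mu}_h)\phi_E=0$. By condition 4 and continuity, the measures $\nu_h=\tilde\mu_h$ satisfy
$$\hat\mu_h\,\hat\nu=\hat\mu\,\hat\nu_h\quad\text{for all }h, \tag{6}$$
where $\nu$ corresponds to $h\equiv1$. Equation (6) is preserved if all $\nu_h$ are translated by one vector, or if $c\mu_h$ is subtracted from each $\nu_h$. We therefore state the next lemma for signed measures.

**Lemma 14 (matching the top branches).** *Let $M_0$ be rigid. Let $O\subset\Gamma(b)$ be a ball of vectors that are good for $b$ and $\tilde b$, with branches $v_j$ and $\tilde v_j$ ordered as in Lemma 12(1). Let $\nu_h$ be finite signed measures with smooth densities on $\tilde{\mathcal V}$. Assume that they satisfy (6) and, for $\xi\in O$, the conclusion of Lemma 13(1) with the branches $\tilde v_j$.*

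*Suppose that $l$ is the smallest index for which some $\nu_h$ is not identically zero on $\tilde v_l(O)$. Then there are a ball $O'\subset O$, a vector $\kappa$ and $c\ne0$ such that $\tilde v_l=v_1+\kappa$ on $O'$ and*
$$\nu_h(B+\kappa)=c\,\mu_h(B)\quad\text{for all $h$ and all Borel }B\subset v_1(O').$$

*Proof.* Fix $\xi\in O$, evaluate (6) at $\lambda\xi$, and insert (4). The branches $\tilde v_j$ with $j<l$ contribute nothing. After multiplication by $\lambda^k$, we obtain
$$\sum_s e^{i\lambda s}(c_{s,0}+c_{s,1}\lambda^{-1})=O(\lambda^{-2}),$$
where $s$ runs over the distinct values of $S_i+\tilde S_j$ with $j\ge l$. Averaging against $e^{-i\lambda s}$ shows that all $c_{s,0}$ vanish. Multiplying by $\lambda$ and averaging again shows that all $c_{s,1}$ vanish.

The largest frequency, $S_1+\tilde S_l$, comes from only one pair of branches. Consequently, the local expansions at $v_1$ and $\tilde v_l$ satisfy (6) on their own, up to and including the term of relative order $\lambda^{-1}$.

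The leading term says that the density of $\nu_h$ at $\tilde v_l(\xi)$ is $\Pi_h(\xi)$ times the density of $\nu$, where $\Pi_h$ belongs to the branch $v_1$. By the choice of $l$, the density of $\nu$ is not identically zero on $\tilde v_l(O)$. Choose a ball $O'\subset O$ over which it has no zeros. Take $O'$ so small that a nonempty open set $\mathcal P$ of matrices is admissible for both branches.

Fix a rational $P\in\mathcal P$. Let $\tilde\ell(\xi)$ be the logarithm of the absolute density of $\nu$ at $\tilde v_l(\xi)$, in the coordinate $Pv$. We apply (5) to both branches and compare the terms of order $\lambda^{-1}$. This gives
$$\mathcal D_{\tilde S_l,\tilde\ell}\,\Pi_h=\mathcal D_{S_1,\ell}\,\Pi_h\quad\text{on $O'$ for all }h.$$
By rigidity, $P\nabla^2(\tilde S_l-S_1)P^T=0$ and $\partial\tilde\ell=\partial\ell$ on $O'$.

The first identity is polynomial in $P$ and holds on a dense subset of $\mathcal P$. It therefore holds for all $P$, so that $\nabla^2\tilde S_l=\nabla^2S_1$. By (1), $\tilde v_l-v_1$ equals a constant $\kappa$ on $O'$.

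Translate $\nu$ by $-\kappa$, and let $r$ be its density with respect to $\mu$ on $v_1(O')$. Then $\log|r\circ v_1|=\tilde\ell-\ell$. Since $y\mapsto v_1(\xi+P^Ty)$ is a local chart, the identity $\partial\tilde\ell=\partial\ell$ shows that $r$ has zero differential. It is thus a constant $c$ on the connected set $v_1(O')$. The identity for the leading term extends this to all $h$. ∎

**Proof of Theorem 6.**

*Step 1: the sets $\Gamma(b)$ and $\Gamma(\tilde b)$ intersect.* This needs proof only for $k=1$. Suppose first that addition $\mathcal V\times\tilde{\mathcal V}\to\mathbb R^d$ is injective. Equation (6) says that $\mu_h*\tilde\mu=\mu*\tilde\mu_h$, so injectivity gives $\mu_h\otimes\tilde\mu=\mu\otimes\tilde\mu_h$. All $\pi_h$ are then constant, which contradicts rigidity.

The two curves therefore have a common chord
$$w=b(u_1)-b(u_2)=\tilde b(\tilde u_1)-\tilde b(\tilde u_2)\ne0.$$
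Neither curve is a line. The vectors $\xi\perp w$ for which $\xi\cdot b$ is constant thus form a proper subspace of $w^\perp$, and likewise for $\tilde b$. Choose $\xi\perp w$ outside both subspaces.

By analyticity, $\xi\cdot b$ takes a value between $u_1$ and $u_2$ that is strictly above or strictly below its two equal endpoint values. Hence $\xi'\cdot b$ has a critical point for all $\xi'$ near $\xi$. The same holds for $\tilde b$. A nearby vector that is good for both links lies in $\Gamma(b)\cap\Gamma(\tilde b)$.

*Step 2: the surfaces coincide.* By Lemma 12(1), the intersection contains a ball of vectors that are good for both links. Apply Lemma 14 with $\nu_h=\tilde\mu_h$. Here $l=1$, since $\tilde p>0$. An open piece of $\tilde{\mathcal V}$ is thus an open piece of $\mathcal V+\kappa$, and Lemma 12(2) gives $\tilde{\mathcal V}=\mathcal V+\kappa$. Replace $\tilde b$ by $\tilde b-\kappa$ and $\tilde E$ by $\tilde E+\kappa$. The two models now have the same surface and the same branches.

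*Step 3: the measures are locally proportional.* Let $G$ be a nonempty open subset of $\mathcal V$. By Lemma 12, there is a ball $O$ of vectors, good for both links, such that $v_j(O)\subset G$ for one of its branches. Lemma 14 gives a ball $O'\subset O$ and a constant $c$ with $\tilde\mu_h=c\mu_h$ on $v_1(O')$ for all $h$.

Put $\nu_h=\tilde\mu_h-c\mu_h$. By linearity, these measures satisfy (6) and the conclusion of Lemma 13(1). Suppose that they do not all vanish on all branches over $O'$. Then Lemma 14 applies over $O'$ with some $l\ge2$. It shows that $v_l-v_1$ is constant on a ball. This constant is nonzero, which contradicts Lemma 12(3). Therefore $\tilde\mu_h=c\mu_h$ for all $h$ on the open set $v_j(O')\subset G$.

*Step 4: the measures coincide.* The density $d\tilde\mu/d\mu$ is smooth on $\mathcal V$, and by Step 3 its differential vanishes on a dense set. It is therefore constant, and it equals one because both measures are probabilities. Step 3 and continuity now give $\tilde\mu_h=\mu_h$ for all $h$. This is the claimed equality in distribution.

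Finally, $b$ is a homeomorphism onto its image. Conditioning on $b(U)$ is thus the same as conditioning on $U$ in Definition 1. The causal function is determined by the distribution of $(b(U),X,Y)$ and is unchanged by translations of $b(U)$. Statements 1 and 2 follow because $\Gamma(\tilde b)$ is open and nonempty, and contains $\xi$ if $\tilde M\in\mathcal M_\xi$. ∎

**Smooth links.** Suppose instead that both links are moderate and of the form $(u,g(u))$, with $\nabla g$ a diffeomorphism of $\mathbb R^k$. Every $\xi$ in the half-space $\{\xi_d>0\}$ is then good and has exactly one critical point, and these points cover the surface. Lemmas 13 and 14 do not use analyticity. They give $\nabla^2\tilde S=\nabla^2S$ on a dense subset of the half-space, and hence on all of it. The surfaces are therefore translates. Lemma 14 also gives local proportionality on a dense set, so Step 4 applies.

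## Appendix C. The Rank Condition

**Proof of Theorem 7.** The hypothesis says that no nonzero differential operator of order at most two, without constant term, annihilates all $\pi_h$ at $u$. This property does not depend on the choice of coordinates.

A branch $\xi\mapsto u(\xi)$ is an open map, so the property holds at $u(\xi)$ for a dense set of $\xi\in O$. At such a point, use the chart $y\mapsto u(\xi+P^Ty)$. In this chart, $\mathcal D_{T,m}-\mathcal D_{S,\ell}$ is an operator of the stated form. Under the premise of (2), its coefficients must vanish. This gives first $\partial^2T=\partial^2S$ and then $\partial m=\partial\ell$. Both identities extend to $O$ by continuity. ∎

**Proof of Corollary 8.** The analytic functions $\pi_{h_1}'$ and $\pi_{h_2}'$ are linearly independent. Their Wronskian is therefore nonzero outside a discrete set. At every point where it is nonzero, (3) forces $A=B=0$. Apply Theorems 7 and 6. ∎

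## Appendix D. Generic Identifiability

We count Taylor coefficients, as in standard jet transversality arguments. The *$N$-jet* of a function at a point is its Taylor polynomial of degree $N$. In $k$ variables, these form a space of dimension $J_N=\binom{N+k}{k}$. Put $N=5k+1$. Then
$$\frac{J_{N-2}}{J_N}=\frac{N(N-1)}{(N+k)(N+k-1)}\ge\frac{25}{36}>\frac23. \tag{7}$$
Write $\pi^{(j)}(u)=P(Z\in C_j\mid U=u)$.

**Lemma 15.** *Fix $b$ and $p$. There are countably many points $u_n\in\mathbb R^k$ and closed Lebesgue null sets $B_n\subset\mathbb R^{3J_N}$ with the following property. If the $N$-jet of $(\pi^{(1)},\pi^{(2)},\pi^{(3)})$ at $u_n$ lies outside $B_n$ for every $n$, then the model is rigid.*

*Proof.* Consider triples $(\xi,u,P)$ in which $\xi$ and $P$ are rational, $u$ is a nondegenerate critical point of $\xi\cdot b$, and $P\,Db(u)$ is invertible. There are countably many, since nondegenerate critical points are isolated. Fix one, and use the chart $y\mapsto u(\xi+P^Ty)$ given by the branch through $u$. Passing to this chart is a linear isomorphism on jets.

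In this chart, $L=\mathcal D_{T,m}-\mathcal D_{S,\ell}$ is a differential operator in $y$. It induces a linear map from $N$-jets to $(N-2)$-jets at zero. The matrix of this map is a rational function of the $N$-jets of $T$ and $m$ in $y$, which have $2J_N$ entries in total. We consider the parameter values for which one of the following holds.

- (a) The second-order part of $L$ is nonzero at zero.
- (b) The second-order coefficients of $L$ have zero $(N-2)$-jet, and the first-order part is nonzero at zero.

We claim that the linear map is onto in both cases. Let $r=2$ in case (a) and $r=1$ in case (b), and let $L_0$ be the part of order $r$ with coefficients frozen at zero. Then $L_0$ maps homogeneous polynomials of degree $n+r$ onto those of degree $n$. Indeed, its adjoint under the pairing $(f,g)\mapsto(f(\nabla)g)(0)$ is multiplication by a nonzero polynomial, which is injective. On these polynomials, $L-L_0$ contributes to the $(N-2)$-jet only terms of degree greater than $n$. Solving degree by degree proves the claim.

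For each parameter value, the triples of jets in the kernel therefore form a space of dimension $3(J_N-J_{N-2})$. The union of these spaces over all parameter values is semialgebraic. By (7), its dimension is at most
$$2J_N+3(J_N-J_{N-2})<3J_N.$$
Its closure has the same dimension (van den Dries, 1998, Chapter 4) and is thus a null set. We take this closure as the set $B_n$ of the triple.

Suppose now that (2) fails on some ball. Either $\partial^2T\ne\partial^2S$ at a rational point, or these matrices agree throughout the ball and $\partial m\ne\partial\ell$ at a rational point. At that point, (a) or (b) holds and $L$ annihilates all three functions. Their jet therefore lies in the corresponding $B_n$. ∎

**Proof of Theorem 9(2).** At each $u_n$, the polynomial coefficients correspond linearly and bijectively to the $N$-jets of the log-odds. These jets correspond diffeomorphically to an open set of $N$-jets of $(\pi^{(1)},\pi^{(2)},\pi^{(3)})$. Each $B_n$ thus excludes a null set of coefficients, and Lemma 15 gives the result. ∎

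**Proof of Theorem 9(1).** The four cell probabilities of $M_a$ are positive and determine $a$ smoothly. Consider a smooth perturbation of them that sums to zero, has a fixed compact support and is small in $C^r$. It corresponds to a perturbation of $a$ that is small in $C^r$. In particular, for each $n$, the set of $a$ whose jet avoids $B_n$ is open and dense. On the intersection of these sets, $M_a$ is rigid.

By Theorem 6, it remains to exclude observationally equivalent models $\tilde M\in\mathcal M$ with $\Gamma(b)\cap\Gamma(\tilde b)=\emptyset$. Suppose that there is one. Choose a rational $\xi\in\Gamma(\tilde b)$ that is good for both links. Then $\xi\cdot b$ has no critical point.

Put $h=1_{C_1}$. By Lemma 13(1) and (4),
$$\hat{\tilde\mu}(\lambda\xi)=\lambda^{-k/2}\big(\tau(\lambda)+o(1)\big),\qquad \hat{\tilde\mu}_h(\lambda\xi)=O(\lambda^{-k/2}),$$
where $\tau$ is a nonempty finite sum of exponentials $e^{i\lambda s}$ with distinct real frequencies and nonzero coefficients. As $n\to\infty$, the mean of $|\tau|^2$ over $[t,t+n]$ converges to a positive number, uniformly in $t$. Equation (6) therefore gives an integer $n$ such that every interval $[t,t+n]$ with $t\ge n$ contains a point $\lambda$ with
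$$|\hat\mu_h(\lambda\xi)|\le n\,|\hat\mu(\lambda\xi)|. \tag{8}$$

For each rational tame $\xi$ without critical points and each integer $n\ge1$, let $G_{\xi,n}$ be the set of $a$ for which (8) fails throughout some interval $[t,t+n]$ with $t\ge n$. This set is open. We show that it is dense.

Fix $a$ and $r$. Choose a smooth function $\chi\ge0$ with such a small compact support that
$$F(s)=\int e^{is\xi\cdot b}\chi p\,du$$
satisfies $|F(s)|\ge c>0$ on $[0,n]$. Add
$$\varphi_t=t^{-r-1}\chi\cos(t\,\xi\cdot b)$$
to $\pi^{(1)}$ and subtract it from $\pi^{(0)}$. As $t\to\infty$, this perturbation tends to zero in $C^r$. It leaves $\mu$ unchanged and changes $\hat\mu_h(\lambda\xi)$ by
$$\tfrac12t^{-r-1}\big(F(\lambda-t)+F(\lambda+t)\big).$$
Since $\xi\cdot b$ has no critical point, the functions $F(\lambda)$, $\hat\mu(\lambda\xi)$ and the unperturbed $\hat\mu_h(\lambda\xi)$ decay faster than every power. For large $t$, the perturbed left side of (8) is thus at least $ct^{-r-1}/4$ on $[t,t+n]$, while the right side is $o(t^{-r-1})$. Hence $G_{\xi,n}$ is dense.

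No such $\tilde M$ exists if $a$ lies in all the sets $G_{\xi,n}$. We have used countably many open dense sets, and none of them depends on the distribution of $E$. ∎

## Appendix E. Counterexamples

**Proof of Proposition 10.** Every conditional distribution of $(X,Y)$ given a confounder can be realised by assignments as in Definition 1. For binary $X$, the resulting model has
$$\operatorname{ACE}=\mathbb E\left[\frac{\operatorname{Cov}(X,Y\mid U)}{\operatorname{Var}(X\mid U)}\right]. \tag{9}$$

(1) Let $U\sim\mathcal N(0,I)$, $E\sim\mathcal N(0,I)$ and $b(u)=Au$ with $A$ injective. Given $U$, let $X$ and $Y$ be independent, each with success probability $e(U)=\frac12+\frac14\tanh U_1$. The ACE is zero.

For small $\varepsilon>0$, write $E=AE_1+E_2$ with independent nondegenerate Gaussian terms and $E_1\sim\mathcal N(0,\varepsilon I)$. Put $\tilde U=U+E_1$. Then $W=A\tilde U+E_2$, and $E_2$ is independent of $(\tilde U,X,Y)$. This defines an observationally equivalent model. It satisfies Assumption 2, because $U$ given $\tilde U$ is Gaussian with a linear mean and a constant covariance. Since
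$$\operatorname{Cov}(X,Y\mid\tilde U)=\operatorname{Var}(e(U)\mid\tilde U)>0,$$
its ACE is positive by (9). The same construction applies to each $M_a$. Both ACEs depend continuously on $a$, so they differ for all $a$ near zero.

(2) Take $(U,X,Y)$ as in part 1 with $k=1$, and let $b(u)=(u,\sin u)$. Let $E=(2\pi B,0)+E_2$, with independent $B\sim\operatorname{Bernoulli}(1/3)$ and $E_2\sim\mathcal N(0,I)$. For $\tilde U=U+2\pi B$, we have $W=b(\tilde U)+E_2$. Both models satisfy conditions 1, 3 and 4 of Assumption 2. As in part 1, the first ACE is zero and the second is positive.

(3) Let $C$ be uniform on $\{-1,1\}$. Given $C$, let $U_\sigma$, $X$ and $Y$ be independent, with $U_\sigma\sim\mathcal N(C,\sigma^2)$ and success probabilities $\frac12+\frac C4$ for $X$ and $Y$. We use $C$ only to define the distribution of $(U_\sigma,X,Y)$, and take $U_\sigma$ as the confounder. With the link $b_\sigma(u)=(u,u^2/\sigma^2)$, a Gaussian integral gives
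$$\mathbb E\big[e^{i(s,t)\cdot b_\sigma(U_\sigma)}\mid C\big]=\psi_\sigma(s,t)\exp\Big(\frac{iCs}{1-2it}\Big),$$
where
$$\psi_\sigma(s,t)=(1-2it)^{-1/2}\exp\Big(\frac{2it/\sigma^2-\sigma^2s^2}{2(1-2it)}\Big).$$

Take two values $\sigma$ and $\tilde\sigma$. In the model with parameter $\sigma$, let $E$ have the distribution of $b_{\tilde\sigma}(U_{\tilde\sigma})$ given $C=1$. Exchange the roles for the other model. Both noise characteristic functions have no zeros, and both models lie in $\mathcal M$. In both, $W$ is independent of $(X,Y)$ given $C$, with conditional characteristic function
$$\psi_\sigma(s,t)\,\psi_{\tilde\sigma}(s,t)\exp\Big(\frac{i(C+1)s}{1-2it}\Big).$$
The models are therefore observationally equivalent.

The functions $\pi_h$ span the same space as $1$ and $\mathbb E[C\mid U_\sigma=u]=\tanh(u/\sigma^2)$. With $R=\tanh(U_\sigma/\sigma^2)$, equation (9) gives
$$\operatorname{ACE}=\mathbb E\left[\frac{1-R^2}{4-R^2}\right].$$
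This tends to $0$ as $\sigma\to0$ and to $1/4$ as $\sigma\to\infty$. A small $\sigma$ and a large $\tilde\sigma$ thus give different ACEs. ∎
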